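\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}

\newcommand{\di}{\operatorname{div}}
\newcommand{\Per}{\operatorname{Per}}
\newcommand{\spt}{\operatorname{spt}}
\newcommand{\F}{\mathcal F}
\newcommand{\D}{\mathcal D}
\newcommand{\Reg}{\mathcal R}

\title{Exponentially many locally minimal partitions on surfaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
We count the local minimizers of the total length among partitions of a closed surface into $n$ cells of equal area, the cells being allowed to be disconnected. For every small $\delta>0$ and all large $n$ we find at least $\exp(c\,\delta|\log\delta|\,n)$ of them, with different topological structures, whose relative excess over the optimal length lies between $c\delta$ and $\delta$. Among uniformly regular partitions this exponent is sharp up to the constant. These local minimizers are protected by energy barriers comparable to the size of a cell. For surfaces in $\mathbb R^3$ they persist in the Modica--Mortola relaxation when the interface is thin enough.
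\end{abstract}

\maketitle

\section{Introduction}

This article is concerned with the energy landscape of the length
\[ L(\omega)=\tfrac12\big(\Per(\omega_1)+\dots+\Per(\omega_n)\big)\]
on the partitions $\omega=(\omega_i)_{i=1}^n$ of a closed surface $S$ into cells of equal area. As usual in this problem, a cell may have several components. Morgan \cite{morgan-bubbles} proved that a minimizer exists and is a network of arcs of constant geodesic curvature with triple junctions. We denote its length by $L_n$.

Few minimizers are known. On the sphere the cases $n\le4$ and $n=12$ are treated in \cite{engelstein,hales-sphere} and the references therein, and the recent solution of the multi-bubble conjecture (see \cite{lu}) covers $n\le d+2$ on $\mathbb S^d$. For large $n$ the honeycomb theorem of Hales \cite{hales} gives $L_n\sim12^{1/4}\sqrt{n|S|}$ on every surface \cite{maurmann}. In other cases one relies on numerical descent. Cox and Flikkema \cite{cox} choose a topological structure, compute a local minimizer having this structure, and compare the results. Bogosel and Oudet \cite{bogosel-oudet} avoid this choice by minimizing the relaxed functional
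\begin{equation}
J_\varepsilon(u)=\sum_{i=1}^n\int_S\Big(\varepsilon|\nabla u_i|^2+\frac1\varepsilon u_i^2(1-u_i)^2\Big),\qquad \sum_{i=1}^n u_i=1,\quad \int_Su_i=\frac{|S|}n,
\label{relaxed}
\end{equation}
from random initial densities. They report that several restarts are needed on the sphere for $26\le n\le31$. Both methods raise the same questions. How many structures carry a local minimizer? Does the relative error of a local minimizer have to vanish as $n\to\infty$?

We prove that on every closed surface the number of these structures grows at least exponentially, and that the error need not vanish. For small $\delta$ and large $n$, at least $\exp(c\,\delta|\log\delta|\,n)$ structures carry a local minimizer of length between $(1+c\delta)L_n$ and $(1+\delta)L_n$. These partitions are regular uniformly in $n$, and in this class we prove a matching upper bound. For $S\subset\mathbb R^3$ the lower bound passes to $J_\varepsilon$ when $\varepsilon$ is small in terms of $n$.

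Exponential growth of the number of metastable states is predicted for many-body systems by a heuristic argument of Stillinger \cite{stillinger}, and it is a theorem for certain mean field spin glasses \cite{auffinger}. We know of no earlier result of this kind for length minimizing partitions. Our mechanism is the pinning of dislocations, which was proved for scalar lattice models in \cite{alicandro,hudson}. The closest work on partitions is that of Caroccia, DeMason and Maggi \cite{cdm}, who bound from above the number of defects in planar clusters of low energy. We use their inequality in Section \ref{counting}.

The main difficulty is that a prescribed structure need not carry any local minimizer. An edge may collapse during the descent and trigger further rearrangements, and on a curved surface there is no explicit equilibrium to perturb. We therefore add to the length a small multiple of a combinatorial distance to a target structure. A regularity estimate independent of $n$ shows that this term is locally constant at the minimizer, which is thus a true local minimizer of the length. We take as targets honeycombs containing pairs of dislocations at distance of order $R$. Such a pair costs a length $O(\sqrt R)$, while erasing it takes of the order of $R$ moves, so most pairs survive. A coding argument then shows that the resulting structure retains most of the information about their positions.

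\section{Main result}

Let $S$ be a smooth closed connected Riemannian surface. \emph{We always rescale the metric so that $|S|=n$, and we assume $n$ large.} The Gauss curvature is then $O(1/n)$ and discs of any fixed radius are almost Euclidean. With $h=12^{1/4}$ we have $L_n=hn+o(n)$ by \cite{maurmann}.

A \emph{partition} is a family $\omega=(\omega_i)_{i=1}^n$ of sets of finite perimeter, possibly empty, which are disjoint and cover $S$ up to null sets. We refer to \cite{maggi} for such sets. The points of $\omega_i$ have \emph{label} $i$. We write $L(\omega;B)$ for the length of the interfaces in a set $B$, and $d(\omega,\omega')$ for the area of the set where the labels of $\omega$ and $\omega'$ differ. A partition has \emph{equal areas} if $|\omega_i|=1$ for all $i$. A \emph{local minimizer} is such a partition which minimizes $L$ among those with equal areas in some $d$-neighbourhood. The regularity theory is local \cite{morgan-bubbles,morgan-curves}, so its interfaces form a finite network of smooth arcs with triple junctions.

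The \emph{faces} of $\omega$ are the connected components of the supports $\spt\omega_i$. Let $G(\omega)$ be the graph whose vertices are the faces, two of them being adjacent when they meet. The \emph{structure} of $\omega$ is the isomorphism class of $G(\omega)$. It does not record the labels, and it is invariant under homeomorphisms of $S$. A face of a local minimizer is \emph{hexagonal} if it is a topological disc with six triple junctions on its boundary.

For $A\ge1$ we say that $\omega$ is \emph{$A$-regular} if
\begin{enumerate}
\item[(R1)] every face has diameter at most $A$;
\item[(R2)] $|\omega_i\cap D\cap B_\rho(x)|\ge\rho^2/A$ whenever $D$ is a face of $\omega_i$, $x\in D$ and $\rho\le1/A$;
\item[(R3)] two faces which do not meet are at distance at least $1/A$.
\end{enumerate}
A disc of radius $\rho$ then meets at most $C(S,A)(1+\rho)^2$ faces.

\begin{thm}
There exist $A_0,c,\delta_0>0$, depending only on $S$, such that the following holds for $0<\delta<\delta_0$.
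\begin{enumerate}[(i)]
\item For all $n\ge n_0(S,\delta)$ there are at least $\exp(c\,\delta|\log\delta|\,n)$ local minimizers which are $A_0$-regular, have pairwise different structures, and satisfy
\[ (1+c\delta)L_n\le L(\omega)\le(1+\delta)L_n.\]
\item Let $\omega$ be one of them. Every $d$-continuous path of partitions with equal areas which joins $\omega$ to another one of them, or to a shorter partition, contains a partition of length at least $L(\omega)+c$.
\item For every $A$ there is $C=C(S,A)$ such that, for $n\ge n_0(S,A,\delta)$, the $A$-regular local minimizers of length at most $(1+\delta)L_n$ have at most $\exp(C\delta|\log\delta|\,n)$ different structures. In each of them, all but $C\delta n$ cells consist of a single hexagonal face.
\end{enumerate}
\label{main}
\end{thm}

\begin{thm}
Suppose that $S\subset\mathbb R^3$ and let $\delta,n$ be as in Theorem \ref{main}(i). For $\varepsilon<\varepsilon_0(S,\delta,n)$ the problem \eqref{relaxed} has at least $\exp(c\,\delta|\log\delta|\,n)$ local minimizers in $L^1$, no two of which are related by a permutation of the phases and an isometry of $S$.
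\label{main-relaxed}
\end{thm}

Both proofs are completed in Section \ref{counting}. Unless indicated otherwise, constants depend only on $S$.

\section{Penalized framework}

We replace the area constraints by a penalty. For a large number $\Lambda$ let
\[ \F(\omega)=L(\omega)+\Lambda\sum_{i=1}^ng(|\omega_i|),\qquad g(t)=|t-1|+\big(|t-1|-\tfrac12\big)_+.\]
We show that almost minimizers of $\F$ are regular and that the penalization is exact. Elimination of small phases and exact penalization are classical tools, see \cite{leonardi,esposito}. The point here is that all constants are independent of $n$.

We begin with two comparisons in concentric discs $B_s=B_s(x)$, $s\le1$. For the first, let $J$ be a nonempty set of at most three labels. Let $U\subset B_s$ have finite perimeter, and suppose that along its reduced boundary inside $B_s$ the outer label belongs to $J$ and differs from the inner one. Let $a$ be the length of the trace of $U$ on $\partial B_s$. If we give $U$ to the label of $J$ having the longest contact with it, then $L$ decreases by at least
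\begin{equation}
\tfrac13(\Per(U)-a)-a\ge|U|^{1/2}-2a,
\label{removal}
\end{equation}
by the isoperimetric inequality.

For the second, fix weights $q_i\ge0$ with $\min_iq_i=0$, and let $q$ be the function equal to $q_i$ on $\omega_i$. For almost every $s$ the circle $\partial B_s$ consists of finitely many arcs of constant label. Let $k(s)$ be the number of points where the label changes, and let $Q(s)=\int_{\partial B_s}q$.

\begin{lem}
Let $0<s_0<s_1\le1$. Suppose that, for $s\in[s_0,s_1]$, no modification of $\omega$ in $\overline B_s$ having length at most $7s$ in $\overline B_s$ lowers $L+\sum_iq_i|\omega_i|$ by more than $\beta(s)$. Then
\[ \int_{s_0}^{s_1}\max\Big\{\frac{Q(s)}3,\frac{\mathbf 1_{\{k(s)\ge4\}}}{380}\Big\}\frac{ds}s\le7+\frac{\beta(s_1)}{s_1}+\int_{s_0}^{s_1}\frac{\beta(s)}{s^2}\,ds.\]
\label{cone}
\end{lem}

\emph{Proof:} The function $e(s)=L(\omega;B_s)+\int_{B_s}q$ is nondecreasing, and $e'\ge k+Q$ almost everywhere by the co-area formula. Filling $B_s$ with a label of weight zero gives $e-\beta\le7s$. We claim that for almost every $s$
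\begin{equation}
e-\beta\le s\big(k+\tfrac23Q\big),\qquad\text{and}\qquad e-\beta\le s\big(k-\tfrac1{20}+7Q\big)\quad\text{if }k\ge4.
\label{cones}
\end{equation}
We may assume $k\le7$. The first inequality follows by extending the labels of the circle radially.

For the second, suppose that some arc is shorter than $s/2$. Since $k\le 7$, some such arc is adjacent to an arc of length at least $s/2$, whose weight is at most $2Q/s$. In the radial extension, give the sector of the short arc to the label of the long one. This saves a length $s/2$, and the weighted area is at most $2sQ$.

If no arc is shorter than $s/2$, all weights on the circle are at most $2Q/s$, so any filling by these labels has weighted area at most $7sQ$. Two consecutive radii form an angle at most $\pi/2$. Replacing them by a Steiner tree saves at least $s/20$, because $2\sin75^\circ<2-\frac1{20}$. This proves \eqref{cones}.

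It follows that $se'-e+\beta\ge sQ/3$, and that $se'-e+\beta\ge s(\frac1{20}-6Q)$ if $k\ge4$. The average of these bounds with weights $\frac{18}{19}$ and $\frac1{19}$ is $s/380$. We conclude by using $\int_{s_0}^{s_1}(se'-e)s^{-2}ds\le e(s_1)/s_1$.
\hfill$\square$

\begin{thm}
There is an absolute constant $\theta\in(0,\frac1{100})$ with the following property. Let $\Lambda$ be large, let $r=\theta/\Lambda$, and suppose that
\begin{equ{ation}}
\end{equ{ation}}
\end{thm}
\end{document}

The text above breaks off at a typesetting error. The complete paper follows.

\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}

\newcommand{\di}{\operatorname{div}}
\newcommand{\Per}{\operatorname{Per}}
\newcommand{\spt}{\operatorname{spt}}
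\newcommand{\F}{\mathcal F}
\newcommand{\D}{\mathcal D}
\newcommand{\Reg}{\mathcal R}

\title{Exponentially many locally minimal partitions on surfaces}

\begin{document}
\begin{abstract}
We count the local minimizers of the total length among partitions of a closed surface into $n$ cells of equal area, the cells being allowed to be disconnected. For every small $\delta>0$ and all large $n$ we find at least $\exp(c\,\delta|\log\delta|\,n)$ of them, with different topological structures, whose relative excess over the optimal length lies between $c\delta$ and $\delta$. Among uniformly regular partitions this exponent is sharp up to the constant. These local minimizers are protected by energy barriers comparable to the size of a cell. For surfaces in $\mathbb R^3$ they give as many local minimizers of the Modica--Mortola relaxation, when the interface is thin enough.
\end{abstract}

\maketitle

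\section{Introduction}

This article is concerned with the energy landscape of the length
\[ L(\omega)=\tfrac12\big(\Per(\omega_1)+\dots+\Per(\omega_n)\big)\]
on the partitions $\omega=(\omega_i)_{i=1}^n$ of a closed surface $S$ into cells of equal area. As usual in this problem, a cell may have several components. Morgan \cite{morgan-bubbles} proved that a minimizer exists and is a network of arcs of constant geodesic curvature with triple junctions. We denote its length by $L_n$.

Few minimizers are known. On the sphere the cases $n\le4$ and $n=12$ are treated in \cite{engelstein,hales-sphere} and the references therein, and the recent solution of the multi-bubble conjecture (see \cite{lu}) covers $n\le d+2$ on $\mathbb S^d$. For large $n$ the honeycomb theorem of Hales \cite{hales} gives $L_n\sim12^{1/4}\sqrt{n|S|}$ on every surface \cite{maurmann}. In other cases one relies on numerical descent. Cox and Flikkema \cite{cox} choose a topological structure, compute a local minimizer having this structure, and compare the results. Bogosel and Oudet \cite{bogosel-oudet} avoid this choice by minimizing the relaxed functional
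\begin{equation}
J_\varepsilon(u)=\sum_{i=1}^n\int_S\Big(\varepsilon|\nabla u_i|^2+\frac1\varepsilon u_i^2(1-u_i)^2\Big),\qquad \sum_{i=1}^n u_i=1,\quad \int_Su_i=\frac{|S|}n,
\label{relaxed}
\end{equation}
from random initial densities. They report that several restarts are needed on the sphere for $26\le n\le31$. Both methods raise the same questions. How many structures carry a local minimizer? Does the relative error of a local minimizer have to vanish as $n\to\infty$?

We prove that on every closed surface the number of these structures grows at least exponentially, and that the error need not vanish. For small $\delta$ and large $n$, at least $\exp(c\,\delta|\log\delta|\,n)$ structures carry a local minimizer of length between $(1+c\delta)L_n$ and $(1+\delta)L_n$. These partitions are regular uniformly in $n$, and in this class we prove an upper bound of the same form. For $S\subset\mathbb R^3$ the lower bound passes to $J_\varepsilon$ when $\varepsilon$ is small in terms of $n$.

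Exponential growth of the number of metastable states is predicted for many-body systems by a heuristic argument of Stillinger \cite{stillinger}, and it has been studied rigorously for mean field spin glasses \cite{auffinger}. We know of no earlier result of this kind for length minimizing partitions. Our mechanism is the pinning of dislocations, which was proved for scalar lattice models in \cite{alicandro,hudson}. The closest work on partitions is that of Caroccia, DeMason and Maggi \cite{cdm}, who bound from above the number of defects in planar clusters of low energy. We use their inequality in Section \ref{counting}.

The main difficulty is that a prescribed structure need not carry any local minimizer. An edge may collapse during the descent and trigger further rearrangements, and on a curved surface there is no explicit equilibrium to perturb. We therefore add to the length a small multiple of a combinatorial distance to a target structure. A regularity estimate independent of $n$ shows that this term is locally constant at the minimizer, which is thus a true local minimizer of the length. We take as targets honeycombs containing pairs of dislocations at distance of order $R$. Such a pair costs a length $O(\sqrt R)$, while erasing it takes of the order of $R$ moves, so most pairs survive. A coding argument then shows that the resulting structure retains most of the information about their positions.

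\section{Main result}

Let $S$ be a smooth closed connected Riemannian surface. \emph{We always rescale the metric so that $|S|=n$, and we assume $n$ large.} The Gauss curvature is then $O(1/n)$ and discs of any fixed radius are almost Euclidean. With $h=12^{1/4}$ we have $L_n=hn+o(n)$ by \cite{maurmann}.

A \emph{partition} is a family $\omega=(\omega_i)_{i=1}^n$ of sets of finite perimeter, possibly empty, which are disjoint and cover $S$ up to null sets. We refer to \cite{maggi} for such sets. The points of $\omega_i$ have \emph{label} $i$. We write $L(\omega;B)$ for the length of the interfaces in a set $B$, and $d(\omega,\omega')$ for the area of the set where the labels of $\omega$ and $\omega'$ differ. A partition has \emph{equal areas} if $|\omega_i|=1$ for all $i$. A \emph{local minimizer} is such a partition which minimizes $L$ among those with equal areas in some $d$-neighbourhood. The regularity theory is local \cite{morgan-bubbles,morgan-curves}, so its interfaces form a finite network of smooth arcs with triple junctions.

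The \emph{faces} of $\omega$ are the connected components of the supports $\spt\omega_i$. Let $G(\omega)$ be the graph whose vertices are the faces, two of them being adjacent when they meet. The \emph{structure} of $\omega$ is the isomorphism class of $G(\omega)$. It does not record the labels, and it is invariant under bi-Lipschitz homeomorphisms of $S$. A face of a local minimizer is \emph{hexagonal} if it is a topological disc with six triple junctions on its boundary.

For $A\ge1$ we say that $\omega$ is \emph{$A$-regular} if
\begin{enumerate}
\item[(R1)] every face has diameter at most $A$;
\item[(R2)] $|\omega_i\cap D\cap B_\rho(x)|\ge\rho^2/A$ whenever $D$ is a face of $\omega_i$, $x\in D$ and $\rho\le1/A$;
\item[(R3)] two faces which do not meet are at distance at least $1/A$.
\end{enumerate}
A disc of radius $\rho$ then meets at most $C(S,A)(1+\rho)^2$ faces.

\begin{thm}
There exist $A_0,c,\delta_0>0$, depending only on $S$, such that the following holds for $0<\delta<\delta_0$.
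\begin{enumerate}[(i)]
\item For all $n\ge n_0(S,\delta)$ there are at least $\exp(c\,\delta|\log\delta|\,n)$ local minimizers which are $A_0$-regular, have pairwise different structures, and satisfy
\[ (1+c\delta)L_n\le L(\omega)\le(1+\delta)L_n.\]
\item Let $\omega$ be one of them. Every $d$-continuous path of partitions with equal areas which joins $\omega$ to another one of them, or to a shorter partition, contains a partition of length at least $L(\omega)+c$.
\item For every $A$ there is $C=C(S,A)$ such that, for $n\ge n_0(S,A,\delta)$, the $A$-regular local minimizers of length at most $(1+\delta)L_n$ have at most $\exp(C\delta|\log\delta|\,n)$ different structures. In each of them, all but $C\delta n$ cells consist of a single hexagonal face.
\end{enumerate}
\label{main}
\end{thm}

\begin{thm}
Suppose that $S\subset\mathbb R^3$ and let $\delta,n$ be as in Theorem \ref{main}(i). For $\varepsilon<\varepsilon_0(S,\delta,n)$ the problem \eqref{relaxed} has at least $\exp(c\,\delta|\log\delta|\,n)$ local minimizers in $L^1$, no two of which are related by a permutation of the phases and an isometry of $S$.
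\label{main-relaxed}
\end{thm}

Both proofs are completed in Section \ref{counting}. Unless indicated otherwise, constants depend only on $S$.

\section{Penalized framework}

We replace the area constraints by a penalty. For a large number $\Lambda$ let
\[ \F(\omega)=L(\omega)+\Lambda\sum_{i=1}^ng(|\omega_i|),\qquad g(t)=|t-1|+\big(|t-1|-\tfrac12\big)_+.\]
We show that almost minimizers of $\F$ are regular and that the penalization is exact. Elimination of small phases and exact penalization are classical tools, see \cite{leonardi,esposito}. The point here is that all constants are independent of $n$.

We begin with two comparisons in concentric discs $B_s=B_s(x)$, $s\le1$. For the first, let $J$ be a nonempty set of at most three labels. Let $U\subset B_s$ have finite perimeter, and suppose that along its reduced boundary inside $B_s$ the outer label belongs to $J$ and differs from the inner one. Let $a$ be the length of the trace of $U$ on $\partial B_s$. If we give $U$ to the label of $J$ having the longest contact with it, then by the isoperimetric inequality $L$ decreases by at least
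\begin{equation}
\tfrac13(\Per(U)-a)-a\ge|U|^{1/2}-2a.
\label{removal}
\end{equation}

For the second, fix weights $q_i\ge0$ with $\min_iq_i=0$, and let $q$ be the function equal to $q_i$ on $\omega_i$. For almost every $s$ the circle $\partial B_s$ consists of finitely many arcs of constant label. Let $k(s)$ be the number of points where the label changes, and let $Q(s)=\int_{\partial B_s}q$.

\begin{lem}
Let $0<s_0<s_1\le1$. Suppose that, for $s\in[s_0,s_1]$, no modification of $\omega$ in $\overline B_s$ having length at most $7s$ in $\overline B_s$ lowers $L+\sum_iq_i|\omega_i|$ by more than $\beta(s)$. Then
\[ \int_{s_0}^{s_1}\max\Big\{\frac{Q(s)}3,\frac{\mathbf 1_{\{k(s)\ge4\}}}{380}\Big\}\frac{ds}s\le7+\frac{\beta(s_1)}{s_1}+\int_{s_0}^{s_1}\frac{\beta(s)}{s^2}\,ds.\]
\label{cone}
\end{lem}

\emph{Proof:} The function $e(s)=L(\omega;B_s)+\int_{B_s}q$ is nondecreasing, and $e'\ge k+Q$ almost everywhere by the co-area formula. Filling $B_s$ with a label of weight zero gives $e-\beta\le7s$. We claim that for almost every $s$
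\begin{equation}
e-\beta\le s\big(k+\tfrac23Q\big),\qquad\text{and}\qquad e-\beta\le s\big(k-\tfrac1{20}+7Q\big)\quad\text{if }k\ge4.
\label{cones}
\end{equation}
We may assume $k\le7$. The first inequality follows by extending the labels of the circle radially.

For the second, suppose that some arc is shorter than $s/2$. Since $k\le 7$, some such arc is adjacent to an arc of length at least $s/2$, whose weight is at most $2Q/s$. In the radial extension, give the sector of the short arc to the label of the long one. This saves a length $s/2$, and the weighted area is at most $2sQ$.

If no arc is shorter than $s/2$, all weights on the circle are at most $2Q/s$, so any filling by these labels has weighted area at most $7sQ$. Two consecutive radii form an angle at most $\pi/2$. Replacing them by a Steiner tree saves at least $s/20$, because $2\sin75^\circ<2-\frac1{20}$. This proves \eqref{cones}.

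It follows that $se'-e+\beta\ge sQ/3$, and that $se'-e+\beta\ge s(\frac1{20}-6Q)$ if $k\ge4$. The average of these bounds with weights $\frac{18}{19}$ and $\frac1{19}$ is $s/380$. We conclude by using $\int_{s_0}^{s_1}(se'-e)s^{-2}ds\le e(s_1)/s_1$.
\hfill$\square$

\begin{thm}
There is an absolute constant $\theta\in(0,\frac1{100})$ with the following property. Let $\Lambda$ be large, let $r=\theta/\Lambda$, and suppose that
\begin{equation}
\F(\omega)\le\F(\omega')+2d(\omega,\omega')\quad\text{for all partitions }\omega'.
\label{almost}
\end{equation}
Then $\frac14\le|\omega_i|\le\frac74$ for all $i$, the partition is $(256/r)$-regular, and
\begin{equation}
L(\omega;B_t(x))\le8t\quad(t\le2r),\qquad|\omega_i\cap B_t(x)|\ge t^2/64\quad(t\le r,\ x\in\spt\omega_i).
\label{density}
\end{equation}
\label{regularity}
\end{thm}

\emph{Proof:} From a cell $\omega_j$ of area at least $1$ we can cut off a part of area $m\in[\frac18,\frac14]$ with a cut of length at most $C$. Indeed, by the co-area formula, $S$ is covered by discs of a common radius and of area at most $\frac18$, whose circles have total length at most $C|\omega_j|$ inside $\omega_j$. These circles divide $\omega_j$ into pieces. Order the pieces by increasing ratio of cut length to area and take the first ones. Give this part to a cell with $|\omega_i|\le1$. If $|\omega_j|>\frac74$ or $|\omega_i|<\frac14$, the penalty decreases by at least $\Lambda m$, which contradicts \eqref{almost} for large $\Lambda$. Since the mean area is $1$, the area bounds follow.

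By \eqref{almost} we have $L(\omega)\le L(\omega')+5\Lambda d(\omega,\omega')$. Filling a disc with one label gives the first estimate in \eqref{density}. Fix $x$ and apply Lemma \ref{cone} with $q=0$, $\beta(s)=20\Lambda s^2$, $s_1=1/(40\Lambda)$ and $s_0=r=\exp(-3100)s_1$. Its right hand side is at most $8$, so $k(s)\le3$ for a set of radii $s\in[r,s_1]$ of positive measure. Fix a generic one, and let $J$ be the set of labels on $\partial B_s$. Each of them occupies a single arc, or the whole circle. For the sets $U$ allowed in \eqref{removal}, in discs of radius at most $s_1$, we have $5\Lambda|U|\le\frac12|U|^{1/2}$, hence
\begin{equation}
|U|^{1/2}\le4a.
\label{trace}
\end{equation}

We use \eqref{trace} three times. First, the part of $B_s$ with labels outside $J$ has zero trace, so it is null. Second, $\spt(\omega_i\cap B_s)$ is connected for $i\in J$. Otherwise it would split into two disjoint compact sets, and the part of $\omega_i\cap B_s$ in the one missing the arc of label $i$ would have positive area and zero trace. Thus at most three faces meet $B_s$, and they meet each other at the ends of the arcs. In particular, faces at distance less than $r$ meet. Third, if $x\in\spt\omega_i$, then $\mu(t)=|\omega_i\cap B_t|$ is positive and satisfies $\mu^{1/2}\le4\mu'$ for almost every $t\le r$. This gives the second estimate in \eqref{density}, and (R2).

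Finally, a face of diameter $\ell$ contains the centres of at least $\ell/(2r)$ disjoint discs of radius $r$. By \eqref{density} and the area bound, $\ell\le256/r$.
\hfill$\square$

\begin{thm}
If $\Lambda$ is large enough, depending only on $S$, then every partition $\omega$ such that
\begin{equation}
\F(\omega)\le\F(\omega')+2d(f(\omega),\omega')
\label{almost-strong}
\end{equation}
for all partitions $\omega'$ and all $2$-bi-Lipschitz homeomorphisms $f$ of $S$ has equal areas.
\label{exact}
\end{thm}

\emph{Proof:} Theorem \ref{regularity} applies to $\omega$. In this proof the constants do not depend on $r$.

{\bf Transferring area between cells.} Let $\Gamma_i$ be the set of points of $\spt\omega_i$ which lie in the support of another cell. By \eqref{density}, $\Gamma_i$ is covered by $Cr^{-2}$ discs of radius $r$. By \eqref{density} and the relative isoperimetric inequality, $L(\omega;B_t(y))\ge ct$ for $y\in\Gamma_i$ and $t\le r$. Hence a $2t$-separated subset of $\Gamma_i$ has at most $C/(rt)$ points, and the $t$-neighbourhood of $\Gamma_i$ has area at most $Ct/r$. For $t$ a small multiple of $r$ this area is at most $\frac18$, so $\omega_i$ contains $cr^{-2}$ disjoint discs of radius $t/2$. Adding bump functions on these discs we obtain $\varphi_i$, supported in $\omega_i$, with
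\[ \int_S\varphi_i=1,\qquad|\nabla^l\varphi_i|\le Cr^{-l}\quad(l=0,1,2).\]

For $m\in\mathbb R^n$ with $\sum m_i=0$, solve $\Delta u=\sum m_i\varphi_i$ and set $X=\nabla u$ and $w=|\nabla X|+n^{-1/2}|X|$. The $L^2$ elliptic estimates on the original surface give, after rescaling,
\[ n^{-1/2}\|X\|_2+\|\nabla X\|_2+r\|\nabla^2X\|_2+r^2\|\nabla^3X\|_2\le C|m|.\]
The Sobolev inequality on discs of radius $2r$ yields $\int_S\sup_{B_r(x)}w^2\,dx\le C|m|^2$. If $\Gamma$ denotes the union of the interfaces of $\omega$, it follows from \eqref{density} that
\begin{equation}
\sup w\le C|m|/r,\qquad\int_Sw^2\le C|m|^2,\qquad\int_\Gamma w^2\le C|m|^2/r.
\label{field}
\end{equation}
When $\sup w$ is small, $f=\exp(X)$ is a $2$-bi-Lipschitz diffeomorphism. Its Jacobian is $1+\di X+O(w^2)$, and it stretches a unit vector $\tau$ by the factor $1+\tau\cdot\nabla_\tau X+O(w^2)$. Define pressures $p_i$, up to a common constant, by
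\[ \sum_ip_im_i=\int_\Gamma\tau\cdot\nabla_\tau X,\]
where $\tau$ is tangent to $\Gamma$. Put $q_i=\max_lp_l-p_i$.

Suppose that $|\omega_i|<1<|\omega_j|$. Take $m_i=-m_j=t$, the other entries zero, and $\omega'=f(\omega)$ in \eqref{almost-strong}. Letting $t\to0^+$ gives $p_i-p_j\ge2\Lambda$, so
\begin{equation}
q_j\ge2\theta/r.
\label{low}
\end{equation}

{\bf Minimality at fixed pressures.} Fix $T$ with $\log T>768/\theta$, and centre all discs at a point of $\spt\omega_j$. Let $\omega'$ agree with $\omega$ outside $\overline B_{Tr}$ and satisfy $L(\omega')\le L(\omega)+7Tr$. Both partitions have length at most $C_Tr$ in this disc. Take $m_l=|\omega_l|-|\omega'_l|$. Then $|m|\le C_Tr^2$ and $\sup w\le C_Tr$, so for small $r$ the estimates \eqref{field} give
\[ L(f(\omega'))\le L(\omega')+\sum_lp_lm_l+C_Tr^2,\qquad\sum_l\big||f(\omega'_l)|-|\omega_l|\big|\le C_Tr^3.\]
Moreover $d(f(\omega),f(\omega'))\le C_Tr^2$. Using $f(\omega')$ as a competitor in \eqref{almost-strong}, and $\Lambda=\theta/r$, we get
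\begin{equation}
L(\omega)+\sum_lq_l|\omega_l|\le L(\omega')+\sum_lq_l|\omega'_l|+C_Tr^2.
\label{gibbs}
\end{equation}

{\bf The contradiction.} Let $J$ be a set of at most three labels, and consider the radii $s\in[r,Tr]$ such that $q_l\le\theta/s$ for all $l\in J$. If there are any, they form an interval starting at $r$, and $j\notin J$ by \eqref{low}. Let $\mu(s)$ be the area of the part of $B_s$ with labels outside $J$. Then $\mu(s)\ge r^2/64$. If $J\neq\emptyset$ and $r$ is small, \eqref{removal} and \eqref{gibbs} give
\[ \mu^{1/2}-2\mu'\le\theta\mu/s+C_Tr^2\le\tfrac12\mu^{1/2}\]
almost everywhere on this interval. Thus $\mu^{1/2}\ge s/8$ and $\mu'\ge s/32$. The last bound is obvious if $J=\emptyset$.

Now take a generic $s\in[r,Tr]$ with $k(s)\le3$, and let $J$ consist of the labels on $\partial B_s$ of weight at most $\theta/s$. The other labels occupy a length at least $s/32$ of the circle, so $Q(s)\ge\theta/32$. The maximum in Lemma \ref{cone} is therefore at least $\theta/96$ almost everywhere on $[r,Tr]$. With $\beta=C_Tr^2$ the lemma gives $\frac\theta{96}\log T\le7+2C_Tr$. This is false when $\Lambda$ is large.
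\hfill$\square$

From now on $\Lambda$ is fixed and $A_0=16\cdot256/r$. If $\omega$ satisfies \eqref{almost}, then all its images under $2$-bi-Lipschitz homeomorphisms are $A_0$-regular.

\section{Local minimizers near a prescribed structure}

We measure the distance between graphs by means of three \emph{moves}:
\begin{itemize}
\item attach a new vertex to an existing one;
\item add an edge between the ends of a path of length two;
\item delete an edge.
\end{itemize}
The \emph{support} of a move consists of the two or three vertices involved. Let $\D(G,H)$ be the least number of moves which turn $G$ into a copy of $H$ together with isolated vertices, all degrees remaining at most $K_0$. The constant $K_0$ depends only on $S$ and is fixed in the next proof. The function $\D$ satisfies the triangle inequality. We do not need it to be symmetric.

\begin{lem}
There are $\eta,C>0$ with the following property. Let $\omega$ be $A_0$-regular and let $\omega'$ be any partition. Let $H$ be the adjacency graph of a family of faces of $\omega'$ which satisfy (R1)--(R3) with $A=A_0$ among themselves. Let $Z$ be the $1$-neighbourhood of the union of the other faces of $\omega'$. Then
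\[ \D(G(\omega),H)\le C\big(d(\omega,\omega')+|Z|\big).\]
If $Z=\emptyset$ and $d(\omega,\omega')<3\eta$, the two graphs are isomorphic.
\label{matching}
\end{lem}

\emph{Proof:} Let $\rho=1/(4A_0)$ and $3\eta=\rho^2/A_0$. We match a face of $\omega$ with a face in $H$ if they have the same label and their Hausdorff distance is at most $\rho$. By (R3) this is a partial bijection which preserves adjacency in both directions.

Let $D$ be a vertex of either graph. Suppose that its $2A_0$-neighbourhood misses $Z$ and that the labels differ there on an area less than $3\eta$. By (R2), every point of $D$ is within $\rho$ of a face of the other graph with the same label. These faces are $4\rho$ apart and $D$ is connected, so $D$ lies within $\rho$ of a single one, $D'$. In the same way $D'$ lies within $\rho$ of a single face of the first graph, which must be $D$. Thus $D$ is matched. This proves the last assertion, and shows that at most $C(d(\omega,\omega')+|Z|)$ vertices are unmatched.

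For each unmatched vertex of $H$, attach a new vertex to a face of $\omega$ which meets it. Two faces of $\omega$ at bounded distance in $S$ are at bounded distance in $G(\omega)$, since the faces meeting a geodesic between them form a connected graph of bounded size. Each missing edge of $H$ can therefore be created by a bounded number of moves along a shortest path, the auxiliary edges being deleted on the way. Finally, delete the edges which do not belong to $H$. All missing or superfluous edges have an unmatched end, and all degrees stay below a constant $K_0$.
\hfill$\square$

Let $\Reg$ be the set of $A_0$-regular partitions, with arbitrary areas, and let $\Reg(\omega)$ consist of those having the structure of $\omega$. By the lemma, two different classes $\Reg(\omega)$ are at distance at least $3\eta$, and there is $C_1$ such that
\begin{equation}
\D(G(\sigma),G(\sigma'))\le C_1\big(d(\sigma,\sigma')-2\eta\big)_+\qquad(\sigma,\sigma'\in\Reg).
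\label{lipschitz}
\end{equation}

\begin{thm}
Let $\sigma^0\in\Reg$ and let $H$ be a graph with $\D(G(\sigma^0),H)<\infty$. There is an $A_0$-regular local minimizer $\omega$ such that
\begin{equation}
L(\omega)+\frac{\D(G(\omega),H)}{C_1}\le\F(\sigma^0)+\frac{\D(G(\sigma^0),H)}{C_1}.
\label{budget}
\end{equation}
Moreover, for every $\omega'$ with equal areas,
\begin{equation}
d(\omega',\Reg(\omega))\le\eta\quad\Longrightarrow\quad L(\omega')\ge L(\omega)+d(\omega',\Reg(\omega)).
\label{barrier}
\end{equation}
\label{pinning}
\end{thm}

\emph{Proof:} On the set of all partitions define
\[ \Phi(\omega)=\inf_{\sigma\in\Reg}\Big\{\frac{\D(G(\sigma),H)}{C_1}+\big(d(\omega,\sigma)-\eta\big)_+\Big\},\qquad\Psi(\omega)=\Phi(\omega)-\min\{d(\omega,\Reg),\eta\}.\]
The function $\Psi$ is $2$-Lipschitz. By \eqref{lipschitz} and the triangle inequality, $\Psi(\sigma)=\Phi(\sigma)=\D(G(\sigma),H)/C_1$ for $\sigma\in\Reg$.

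By compactness and lower semicontinuity, $\F+\Psi$ has a minimizer $\omega$. It satisfies \eqref{almost}. Hence $f(\omega)\in\Reg(\omega)$ and $\Psi(f(\omega))=\Psi(\omega)$ for every $2$-bi-Lipschitz homeomorphism $f$. This gives \eqref{almost-strong}, so $\omega$ has equal areas by Theorem \ref{exact}. Comparison with $\sigma^0$ gives \eqref{budget}.

If $t=d(\omega',\Reg(\omega))\le\eta$, then $\Phi(\omega')\le\Phi(\omega)$. Also $d(\omega',\Reg)=t$, because the other classes are at distance at least $2\eta$ from $\omega'$. Thus $\Psi(\omega')\le\Psi(\omega)-t$, and minimality gives \eqref{barrier}. In particular $\omega$ is a local minimizer.
\hfill$\square$

\section{Honeycombs with dislocations}
\label{targets}

We now construct the targets $H$. We use the honeycomb theorem in the following form \cite[Theorem 1-B]{hales}. For a finite family of disjoint bounded planar sets $E_i$ of finite perimeter, not all null, the \emph{deficit}
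\begin{equation}
\mathcal H^1\Big(\bigcup_i\partial^*E_i\Big)-h\sum_i\min\{1,|E_i|\}
\label{deficit}
\end{equation}
is strictly positive.

{\bf Charts.} Let $0<\alpha<\frac14$. Apply Vitali's covering theorem on the original surface and rescale. We obtain finitely many closed Euclidean squares, of total area at least $(1-\alpha)n$, embedded disjointly in $S$ by maps which multiply lengths by factors between $1$ and $1+\alpha$. Their number does not depend on $n$ and their sides are proportional to $\sqrt n$.

Given a partition, let $a_i\le|\omega_i|$ be the total Euclidean area of $\omega_i$ in the squares. Applying \eqref{deficit} in each square gives
\[ L(\omega)+C_\alpha\sqrt n\ge h\sum_i\min\{1,a_i\}\ge h(1-\alpha)n-h\sum_i(|\omega_i|-1)_+.\]
Since $\Lambda\ge h$, we obtain
\begin{equation}
\min\F\ge h(1-\alpha)n-C_\alpha\sqrt n.
\label{ground}
\end{equation}

{\bf Burgers circuits.} A vertex of a graph is \emph{flat} if its neighbours induce a cycle of length six. Its \emph{star} is the subgraph induced by the vertex and its neighbours. A walk through flat vertices can be \emph{developed} in the triangular lattice. We map the star of its first vertex isomorphically onto a lattice star. At each step there is a unique such map of the next star which agrees with the previous one on the four common vertices. A \emph{Burgers circuit} is a closed walk through flat vertices whose development is not closed.

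{\bf A pair of dislocations.} Consider the planar honeycomb with cells of unit area, one row of which is centred at the points $(jb,0)$, $j\in\mathbb Z$, where $b=(4/3)^{1/4}$. The horizontal axis meets only vertical edges. Let $R$ be large and $\ell=\sqrt R$. Choose smooth functions $\chi,\zeta$ such that
\[ \chi=1\text{ on }[-R,R],\quad\chi=0\text{ outside }[-R-\ell,R+\ell],\qquad\zeta(y)=y\text{ on }[0,\ell/2],\quad\zeta=0\text{ on }[\ell,\infty),\]
with $|\chi^{(l)}|\le C\ell^{-l}$ and $|\zeta^{(l)}|\le C\ell^{1-l}$ for $l\le2$. Let $f$ be the time-one map of the divergence-free field $b(\chi(x)\zeta'(y),-\chi'(x)\zeta(y))$ in the upper half-plane. It preserves area and the axis, it satisfies $|Df-I|\le C/\ell$, and it is the translation by $(b,0)$ on $[-R,R-2]\times[0,\ell/2]$.

Apply $f$ to the upper half of the honeycomb. In the inequality
\[ |Df\,\tau|\le1+\tau\cdot(Df-I)\tau+C|Df-I|^2\]
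the linear term integrates to zero over the network. Indeed, the three unit tangents at a junction have zero sum, and on the axis the edges are vertical while the displacement is horizontal. The length therefore increases by at most $CR\ell/\ell^2=C\sqrt R$.

Next, permute cyclically the labels of the upper halves of the cells centred in $[-R,R]\times\{0\}$, so that each receives the label of the next lower half. All areas remain equal to $1$. Call \emph{core cells} the $O(\sqrt R)$ cells of the central row whose lower halves are centred within $2\ell$ of $(\pm R,0)$. The other cells of this row are regular hexagons, so the axis contributes at most $C\sqrt R$ to the length. The cells which are not core cells satisfy (R1)--(R3) among themselves.

Let $z$ be the lattice point of the axis closest to $(R,0)$, and let $j$ be an even integer with $R/4\le jb\le R/2$. Follow the hexagonal lattice ring of radius $j$ about $z$, using the original positions of the cells. One extra horizontal step is needed where the ring crosses the slipped part of the axis. This gives a closed walk through flat vertices whose development misses its starting point by one step. We thus have at least $R/10$ disjoint Burgers circuits, each of length at most $3R$.

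{\bf The targets.} Let $M\ge100R$ be an integer and take $\alpha=1/(RM)$. Fill the squares with the hexagons which they contain. Inside the squares, at distance at least $10R$ from their sides, arrange horizontal rows of boxes of width $2M$ and height $4R$. For large $n$ their number $N$ satisfies
\begin{equation}
\frac n{16RM}\le N\le\frac n{8RM}.
\label{boxes}
\end{equation}
In each row of boxes choose a lattice row at mid-height as the axis. In each box insert a pair of dislocations, centred at one of the $M$ central lattice points of the axis. These choices are indexed by $\xi\in\{1,\dots,M\}^N$.

Transfer the cells to $S$. There are fewer than $n$ of them. Give the rest of $S$ to one further label and leave the remaining cells empty. We call this partition $\sigma_\xi$, and we let $H_\xi$ be the adjacency graph of the transferred cells other than core cells. Its degrees are at most six.

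\begin{thm}
There is $C_2$, independent of $R$ and $M$, such that for $n\ge n_0(S,R,M)$ and every $\xi$ there is an $A_0$-regular local minimizer $\omega_\xi$ satisfying \eqref{barrier} and
\[ L(\omega_\xi)\le hn+C_2\sqrt R\,N,\qquad\D(G(\omega_\xi),H_\xi)\le C_2\sqrt R\,N.\]
\label{family}
\end{thm}

\emph{Proof:} The charts and the unused part of $S$ contribute at most $C\alpha n+C_\alpha\sqrt n\le CN$ to the excess length and to the penalty. Hence $\F(\sigma_\xi)\le hn+C\sqrt R\,N$. The set $Z$ of Lemma \ref{matching} also has area at most $C\sqrt R\,N$, while $\min\F\ge hn-CN$ by \eqref{ground}.

Let $\sigma^0$ minimize $\F+d(\cdot,\sigma_\xi)$. It belongs to $\Reg$ by Theorem \ref{regularity}, and it satisfies $\F(\sigma^0)\le\F(\sigma_\xi)$ and $d(\sigma^0,\sigma_\xi)\le C\sqrt R\,N$. By Lemma \ref{matching}, $\D(G(\sigma^0),H_\xi)\le C\sqrt R\,N$. We conclude with Theorem \ref{pinning} and the lower bound on $\F$.
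\hfill$\square$

\section{Counting the structures}
\label{counting}

Fix $R$ so large that $2100\,C_2\le\sqrt R$. From now on constants may depend on $R$, but not on $M$. We first show that few targets can lead to the same structure. The reordering of moves in the proof is adapted from Sleator, Tarjan and Thurston \cite{stt}.

\begin{lem}
Let $G$ be the graph of a partition in $\Reg$ and let $n\ge n_0(S,M)$. At most $C^NM^{N/5}$ indices $\xi$ satisfy $\D(G,H_\xi)\le C_2\sqrt R\,N$. If there is such an index, then $G$ contains at least $9N/10$ disjoint Burgers circuits of length at most $3R$.
\label{coding}
\end{lem}

\emph{Proof:} Fix a sequence of $m\le C_2\sqrt R\,N$ moves from $G$ to $H_\xi$. Call a vertex of $H_\xi$ \emph{clean} if neither it nor any of its neighbours belongs to the support of a move. A clean vertex belongs to $G$, and its star never changes. At most $21m\le RN/100$ vertices are not clean.

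Each box contains at least $R/10$ disjoint Burgers circuits. So in all but $N/10$ boxes one of them is entirely clean, and is a Burgers circuit of $G$. We say that these boxes \emph{survive}. This proves the second assertion.

In each row of boxes, consider the lattice rows lying between $2$ and $R/8$ rows below the axis. They are not deformed, their vertices are flat, and each of them meets all the circuits constructed in these boxes. There are at least $R/10$ of them. Choose one with the fewest unclean vertices and call it the \emph{probe}. Altogether the probes have at most $2MN$ vertices, of which at most $N/10$ are not clean. We now describe data which, together with $G$, determine $\xi$.

{\bf Reordering the moves.} The edges at a vertex are changed only by moves whose support contains it. We may therefore perform the moves in any order which respects the original order of moves with intersecting supports. Each vertex then goes through its original sequence of neighbourhoods, so degrees stay at most $K_0$.

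Suppose that a pointer stands at a vertex $v$, and let $a$ be the first unperformed move involving $v$. The following procedure $P(v)$ performs $a$. The pointer visits the vertices of the support of $a$, except a vertex created by $a$, and returns to $v$. This takes at most four steps, along edges present just before $a$ in the original sequence. At each visited vertex $u$ it calls $P(u)$ repeatedly, until $a$ is the first unperformed move involving $u$. After returning to $v$ it performs $a$.

The recursive calls perform only moves earlier than $a$. Hence they terminate, and they do not affect the vertices already prepared for $a$. A prepared vertex has the neighbourhood which it had just before $a$, so the required edges are present. Number the vertices of $G$ once and for all, and new vertices in order of creation. Each step of the pointer, and each move performed next to it, is then specified by a letter from an alphabet of size depending only on $K_0$. Any succession of calls uses at most $5m$ letters in total, since each call performs its own move.

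{\bf Following the probes.} Record the positions of the unclean vertices along the probes. There are at most $(CM)^{N/10}$ possibilities. For each probe, record also its first clean vertex and the following vertex, when they exist. Both belong to $G$. There are $O(\sqrt n)$ probes, so for large $n$ this gives at most $2^N$ possibilities.

Now move the pointer along each probe. At a clean vertex, the next vertex is opposite to the previous one in the star, and no information is needed. At an unclean vertex $v$, call $P(v)$ until all moves involving $v$ have been performed. Then $v$ has the same neighbours as in $H_\xi$, and one letter of a special kind specifies the next vertex of the probe. The resulting word has length at most $5m+N$, so there are at most $C^N$ words. From these data and $G$ we recover, for each clean position on a probe, the corresponding vertex of $G$.

{\bf Locating the dislocations.} Let $W$ be the set of clean probe vertices which lie on a Burgers circuit of $G$ of length at most $3R$. This set is determined by the data recorded so far. Starting from $v\in W$, such a circuit either reaches an unclean vertex along edges of $H_\xi$, or is a Burgers circuit of $H_\xi$. In the second case it cannot stay in the undeformed honeycomb. So $v$ is within distance $CR$ of an unclean vertex or of the centre of a pair of dislocations, and $\#W\le CN$.

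In each surviving box the probe meets a clean circuit, at a vertex of $W$. Record one such vertex for each of these boxes. As a subset of $W$, this has at most $2^{CN}$ possibilities. The position of a recorded vertex determines its box, and leaves at most $CR$ values for the corresponding coordinate of $\xi$. The other boxes leave at most $M^{N/10}$ possibilities in total. Multiplying all these bounds proves the lemma.
\hfill$\square$

To estimate lengths from below we use \cite[Theorem 1.7]{cdm}, which implies the following. There are $a_1,a_2,a_3>0$ such that, if a planar Lipschitz Jordan domain of perimeter $P$ and area $a\le1$ has its boundary divided into $k\ge2$ arcs, and if $a\ge\frac1{100}$ or $k\ge7$, then
\begin{equation}
P+a_1(k-6)+h\Sigma\ge2ha+a_2|k-6|+a_3\mathbf 1_{\{k=6\}}(1-a).
\label{hexagonal}
\end{equation}
Here $\Sigma$ is the sum of the signed areas between the arcs and their chords, each truncated to $[-\frac12,\frac12]$.

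\begin{lem}
In an $A$-regular local minimizer $\omega$, the number of non-hexagonal faces and the number of cells with more than one face are at most $C(L(\omega)-hn)+o(n)$. The constant and the error term depend only on $S$ and $A$.
\label{defects}
\end{lem}

\emph{Proof:} For large $n$ each face is a disc, possibly with holes. It has a bounded number of edges, because it has a bounded number of neighbours, and two faces sharing $t$ edges enclose at least $t-1$ other faces within a bounded distance.

Take the squares of Section \ref{targets} with an arbitrary $\alpha$, and put $Y=L(\omega)-hn+C\alpha n+C_\alpha\sqrt n$ with large constants. In each square consider the family of faces which it contains, with Euclidean lengths and areas. The sum of the deficits \eqref{deficit} of these families is at most $Y$. We call the following faces \emph{exceptional}, and show that there are at most $CY$ of them.
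\begin{enumerate}
\item Faces whose $2A$-neighbourhood is not contained in a square. There are at most $C\alpha n+C_\alpha\sqrt n$ of them.
\item Other faces which have a hole, and their neighbours. The faces inside a hole are bounded in number, lie in a disc of bounded radius, and have areas bounded below. By compactness and the strict positivity of \eqref{deficit}, their deficit is at least some $c>0$. Merging them with the surrounding face lowers the total deficit by at least $c$.
\item Other faces with at most six edges and area $a<\frac1{100}$. Merging such a face with its neighbour across its longest edge lowers the deficit by at least $\frac13\sqrt{\pi a}-ha\ge c$.
\end{enumerate}
In the last two cases a fixed proportion of the mergers are far enough apart to be performed independently. The deficit remains nonnegative, which proves the claim.

The remaining faces satisfy \eqref{hexagonal}, with $k$ the number of their triple junctions. We add these inequalities. The perimeters add up to at most $2L(\omega)$ and the areas to at least $n-CY$. The terms $\Sigma$ cancel, except along edges of exceptional faces. By Euler's formula the sum of $k-6$ over all faces is at most $-6\chi(S)$, so over the remaining faces it is at most $CY$. We obtain
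\[ \sum|k-6|+\sum_{k=6}(1-a)\le CY.\]
Hence at most $CY$ faces are not hexagonal, and there are at most $n+CY$ faces in all. Since $\alpha$ is arbitrary, the lemma follows.
\hfill$\square$

\emph{Proof of Theorem \ref{main}(i) and (ii):} There are $M^N$ indices $\xi$. By Theorem \ref{family} and Lemma \ref{coding}, the partitions $\omega_\xi$ have at least $C^{-N}M^{4N/5}\ge M^{N/2}$ different structures when $M$ is large. Keep one partition for each structure and take $M=\lceil C/\delta\rceil$. By \eqref{boxes} we get the stated number of partitions and the upper bound on their lengths.

For the lower bound, consider a Burgers circuit of $G(\omega_\xi)$ of length at most $3R$. Its faces lie in a disc $B$ of bounded radius. Suppose that all faces meeting $B$ are hexagonal. Identify them with regular hexagons, compatibly along the edges. Three of them meet at each junction, so this gives a flat structure on $B$. As $B$ is simply connected, it has a developing map to the planar honeycomb. At a flat hexagonal face the cyclic order of the edges is that of the cycle of neighbours, so this map induces the development of the circuit. That development is then closed, a contradiction.

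Thus each of the $9N/10$ disjoint circuits given by Lemma \ref{coding} is within bounded distance of a non-hexagonal face, and there are at least $cN$ such faces. Lemma \ref{defects} gives $L(\omega_\xi)\ge hn+c\delta n-o(n)$, which completes (i).

By \eqref{barrier} and the separation of the classes, a path as in (ii) ends at distance greater than $\eta$ from $\Reg(\omega)$. When this distance equals $\eta$, the length is at least $L(\omega)+\eta$.
\hfill$\square$

\emph{Proof of Theorem \ref{main}(iii):} The statement about cells follows from Lemma \ref{defects}. For the count we use Thurston's description of triangulations by lattice vectors \cite{thurston}.

Fill the holes of all faces and keep the maximal discs. The dual of the resulting map is a triangulation $\mathcal T$ of $S$ with $O(n)$ triangles, possibly with multiple edges. Mark the vertices which come from non-hexagonal faces, and add marks if necessary so that their number $k$ satisfies $3\le k\le C\delta n$. The graph $G(\omega)$ is recovered from $\mathcal T$ by attaching graphs of bounded size at marked vertices, which leaves $C^k$ possibilities.

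Make the triangles of $\mathcal T$ equilateral with unit sides. The resulting metric is flat outside the marked points. Take a Delaunay triangulation with the marked points as vertices \cite{bobenko}. It has $O(k)$ edges, hence at most $C^k$ combinatorial types \cite{bender}, and its edges have length at most $Cn$. Develop each Delaunay triangle in the triangular lattice. Its sides become lattice vectors, and the linear part of each gluing has $12$ possible values. These data determine the marked triangulation $\mathcal T$.

Choose a shortest spanning tree of the Delaunay graph, and a spanning tree of the dual graph which does not cross it. There are at most $C^k$ choices, and exactly $2-\chi(S)$ edges belong to neither tree. The sides of a triangle have zero sum. By removing the leaves of the dual tree one at a time, we see that all vectors are determined by those of the first tree and of these remaining edges. The latter have at most $n^C$ values.

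If two marked points are at distance at most $\lambda$, the Voronoi cells crossed by a shortest path between them give a chain of Delaunay edges of lengths at most $\lambda$ joining them. If the shortest tree has $j\ge1$ edges longer than $\lambda$, there are therefore $j+1$ marked points at mutual distances greater than $\lambda$. The discs of radius $\lambda/2$ about them are disjoint and each contains at least $\lambda/2$ vertices of $\mathcal T$. So the $j$-th longest edge of the tree has length at most $Cn/j$, and the product of all lengths is at most $\Pi=(Cn/k)^k$. The number of sequences of $k-1$ nonzero lattice vectors with this property is at most
\[ \Pi^3\Big(\sum_{v\neq0}|v|^{-3}\Big)^{k-1}\le C^k\Pi^3.\]
Altogether there are at most $n^C(Cn/k)^{3k}$ structures for each $k$. Summing over $k\le C\delta n$ gives the result.
\hfill$\square$

\emph{Proof of Theorem \ref{main-relaxed}:} We use the argument of Kohn and Sternberg \cite{kohn}. Under the constraints in \eqref{relaxed}, $J_\varepsilon$ $\Gamma$-converges in $L^1$ to $\frac23L$ \cite[Theorem 2.2]{bogosel-oudet}, and sequences of bounded energy are precompact. Extend $d$ to densities by $d(u,v)=\frac12\sum\|u_i-v_i\|_{L^1}$.

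For each partition $\omega$ constructed above, let $u_\varepsilon$ minimize $J_\varepsilon$ on the closed set of admissible densities with $d(u,\Reg(\omega))\le\eta$. Comparison with a recovery sequence shows that every limit of $u_\varepsilon$ is a partition with equal areas and length at most $L(\omega)$. By \eqref{barrier}, $d(u_\varepsilon,\Reg(\omega))\to0$. Hence $u_\varepsilon$ is an interior point for small $\varepsilon$, and so a local minimizer. The closed sets associated with different structures are disjoint, and each is invariant under permutations and isometries.
\hfill$\square$

\section{Conclusions}

On every closed surface, the equal area partition problem has exponentially many local minimizers whose length exceeds the optimal one by a fixed proportion, once $n$ is large. For uniformly regular local minimizers within a small relative error $\delta$, the logarithm of the number of structures is of order $\delta|\log\delta|\,n$. An enumeration of structures therefore remains exponential even if it is restricted to stable and nearly optimal candidates. For surfaces in $\mathbb R^3$ and thin enough interfaces, passing to the relaxed functional does not remove these local minimizers.

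Our constants are far too poor to say anything about the range $n\le32$ of the existing computations. We have not shown that all cells of our partitions are connected, only that all but $C\delta n$ of them are. The upper bound is proved only for uniformly regular partitions. It also remains open whether the logarithm of the number of structures, divided by $n$, has a limit, and which of the local minimizers are reached from random initial densities.

\end{document}
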